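# ROOT-TTA: NEAR-OPTIMAL ONLINE DIRECTION SELECTION AGAINST THE BEST SWITCHING SCHEDULE IN HINDSIGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training systems can often choose among update directions with different running times, such as gradient and damped Newton directions. We ask how the time-to-accuracy (TTA) of an online method compares with that of the best switching schedule chosen in hindsight. Suppose that some schedule reduces the gap of a smooth convex objective by a factor $\epsilon$ in time $T$, and that trying each of the $m$ directions once takes time $C\le T$. We propose Root-TTA, which uses constant-factor predictions of one-step progress to reach relative gap $2\epsilon$ in time $\tilde O(\sqrt{TC/\epsilon})$. Without predictions, it needs an additional $\tilde O((mTC^2/\epsilon)^{1/3})$. We prove matching lower bounds for randomized span methods, up to logarithmic factors, for all direction costs in the first case and for equal costs in the second. These bounds identify the value of both hindsight and prediction. For node level first/second-order selection, the guarantee is independent of the number of nodes. For coordinate blocks, Root-TTA accelerates greedy coordinate descent while retaining its $\ell_1$ condition number.

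## 1 INTRODUCTION

A first-order (FO) direction is cheap, while a second-order (SO) direction costs more and may save iterations. TTA-GT (Anonymous, 2027) lets each node of a decentralized system choose between them by multiplying predicted iterations by predicted round time. Its analysis shows that switching preserves linear convergence. It does not show that the selected directions give a small TTA, which is the purpose of selecting them.

The natural benchmark is the fastest schedule for the given instance. This is a demanding benchmark. Different directions may remove different components of the error, so a schedule can be much faster than every fixed choice. There are exponentially many schedules, and a step with little immediate benefit may prepare a much better step later.

Our starting point is that every descent schedule of duration $T$ has length $O(\sqrt T)$ in an $\ell_1$-type norm built from the directions and their costs. The difficulty is to optimize in this norm without paying for every direction in every iteration. For unit costs, standard accelerated methods need order $m\sqrt{T/\epsilon}$ time. They either use all directions at once or fix the sampling frequencies before learning which directions matter.

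In this paper, we determine the optimal online TTA up to logarithmic factors. First, we develop an accelerated method that learns its sampling frequencies. For unit costs, its TTA is
$$
\tilde O\big(\sqrt{mT/\epsilon}\big)\ \text{ with a predictor},\qquad
\tilde O\big(\sqrt{mT/\epsilon}+m(T/\epsilon)^{1/3}\big)\ \text{ without one}.
$$
Thus momentum allows an online method to outrun the best descent schedule when that schedule is long. We then prove that both terms are necessary, including their dependence on $\epsilon$. Finally, we derive guarantees for linear convergence, node level selection, and greedy coordinate descent.

## 2 Related Work

**Cost-aware and online selection.** DISH lets agents use different update types (Niu & Wei, 2024). Anyszka et al. (2024) tune a fixed proximal parameter for wall-clock time, and Ardestani-Jaafari et al. (2026) choose when to switch between objective fidelities. Multidimensional backtracking and online scaling compete with the best fixed preconditioner (Kunstner et al., 2023; Gao et al., 2025; Zhang et al., 2026). Our benchmark can switch at every step and pays a different price for each direction.

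**Greedy and accelerated coordinate descent.** Consider $m$ blocks with smoothness $\ell$, and strong convexity $\mu_1$ and $\mu_2$ in the block $\ell_1$ and Euclidean norms. Per constant reduction of the gap, greedy selection needs $O(\ell/\mu_1)$ updates (Nutini et al., 2015). See Griebel & Oswald (2012) for greedy subspace corrections. Accelerated random selection needs $O(m\sqrt{\ell/\mu_2})$ updates (Allen-Zhu et al., 2016; Nesterov & Stich, 2017). Accelerated semi-greedy methods inherit the guarantee of random selection (Lu et al., 2018; Locatello et al., 2018). Song et al. (2017) accelerate in the $\ell_1$ norm, but use the whole gradient in each iteration. We obtain $\tilde O(\sqrt{m\ell/\mu_1}+m)$ updates, which to our knowledge is new for general smooth objectives. Carmon et al. (2019) obtain a comparable saving for bilinear problems.

**Tools used in the analysis.** Our mirror map is a block version of the exponentiated gradient map (Kivinen & Warmuth, 1997). Adaptive sampling and local norm estimates for related maps appear in Sidford & Tian (2018) and Carmon et al. (2019). We use the inexact proximal test of Monteiro & Svaiter (2013) and the momentum damping of Carmon et al. (2022). The lower bounds build on smoothed maxima of affine functions (Guzmán & Nemirovski, 2015) and parallel chains (Lan & Zhou, 2018). We add a hidden path that a switching schedule can follow but an online method is unlikely to find.

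## 3 Problem Setup

### 3.1 Candidate Direction Set

We minimize $F:\mathbb R^d\to\mathbb R$ from a point $x^0$, given a bound $\Delta\ge F(x^0)-F^\star$. Candidate $a\in\{1,\dots,m\}$ has a fixed matrix $P_a\succeq0$ and a cost $c_a>0$. Its *plain step* is $x\leftarrow x-P_a\nabla F(x)$. Examples are $\eta I$, a frozen damped inverse Hessian $\eta(\nabla^2f_i(x^0)+\mu I)^{-1}$, and a scaled coordinate projection. Write
$$C=\sum_a c_a,\qquad c_{\min}=\min_a c_a,\qquad L=\ln(2m).$$

Equip $E_a=\operatorname{range}P_a$ with the inner product whose norm is $\|d\|^2=c_a\,d^\top P_a^+d$. On the orthogonal product of these spaces, define
$$f(v)=F\Big(x^0+\sum_av_a\Big),\qquad \|v\|_1=\sum_a\|v_a\|.$$
The gradient $g$ of $f$ has blocks $g_a=P_a\nabla F/c_a$. We call $\|g_a\|^2=\nabla F^\top P_a\nabla F/c_a$ the *score* of candidate $a$. It measures one-step progress per unit time.

### 3.2 Runtime Model and TTA Metric

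A *call* to candidate $a$ at $x$ takes time $c_a$. It returns $F(x)$, the direction $P_a\nabla F(x)$, and a preimage of this direction under $P_a$. The preimage is the gradient for FO and SO candidates, and the direction itself for a projection. Preimages let us compute norms of linear combinations of returned directions. Vector arithmetic is not charged.

A *$\nu$-predictor* takes time $c_{\min}$ and returns an index $a^*$ and a number $\widehat G$ with
$$\max_a\|g_a\|\le\widehat G\le\nu\|g_{a^*}\|.\tag{1}$$
It idealizes the predictor of TTA-GT. For coordinate blocks and $\nu=1$, it is the greedy, or Gauss–Southwell, rule.

A *schedule* is a sequence $x^{t+1}=x^t+d^t$ with $d^t\in E_{a_t}$ and
$$F(x^t)-F(x^{t+1})\ge\frac{\|d^t\|^2}{2c_{a_t}}.\tag{2}$$
Its duration is $\sum_tc_{a_t}$. It may be chosen with complete knowledge of the instance, and it pays nothing for that knowledge.

## 4 Method: Root-TTA

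### 4.1 Learned Weights and Damped Momentum

The method takes a radius $R$ and an accuracy $\delta$, and sets $B=R^2/\delta$. It accumulates directions in a vector $\theta=(\theta_a)$. Define
$$\Psi(\theta)=R\ln\sum_a\cosh\|\theta_a\|,\qquad z=\nabla\Psi(\theta),\qquad p_a=\frac{\cosh\|\theta_a\|}{\sum_b\cosh\|\theta_b\|}.\tag{3}$$
The weight $p_a$ grows when the directions returned by candidate $a$ reinforce one another. It stays small when they cancel, even if their scores are large.

> **Algorithm 1** Root-TTA.
> Initialize $A=0$ and $y=\theta=0$. Repeat:
> 1. Compute $z,p$ from (3). Let $\alpha>0$ solve $\alpha^2=\sigma(A+\alpha)$.
> 2. Set $A'=A+\alpha$ and $u=(Ay+\alpha z)/A'$.
> 3. Obtain $\gamma\in(0,1]$, $y'$, and $\eta$ from Section 4.2 or 4.3.
> 4. Update
> $$y\leftarrow\frac{(1-\gamma)Ay+\gamma A'y'}{A+\gamma\alpha},\qquad A\leftarrow A+\gamma\alpha,\qquad\theta\leftarrow\theta-\eta.$$
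>
> Output $\widehat x=x^0+\sum_ay_a$.

The two variants below specify $\sigma$ and the stopping rule. In both, the damping factor $\gamma$ prevents a large gradient from changing the weights abruptly.

### 4.2 Selection with a Predictor

Set
$$h=\frac{c_{\min}}{3\sqrt C},\qquad\sigma=\frac{h^2}{2R},\qquad A^\star=\frac{RL}{\delta}.$$
Query the predictor at $u$ and write $g=\nabla f(u)$. With $1/0=\infty$, set
$$\gamma=\min\Big\{1,\ \frac{h}{\alpha\widehat G\sqrt C},\ \frac{A^\star-A}{\alpha}\Big\},\qquad q_a=h\sqrt{\frac{p_a}{c_a}+\frac1C},\qquad q^*=\frac{h\sqrt C}{c_{a^*}}.$$
Take exactly one of the following actions, where $g_a$ is placed in block $a$.

- With probability $q_a$, call $a$ and set $y'=u-c_ag_a$ and $\eta=\gamma\alpha g_a/q_a$.
- With probability $q^*$, call $a^*$ and set $y'=u-c_{a^*}g_{a^*}$ and $\eta=0$.
- Otherwise, set $y'=u$ and $\eta=0$.

Stop when $A=A^\star$. By Cauchy–Schwarz,
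$$\sum_ac_aq_a\le h\sqrt{2C},\tag{4}$$
so $q^*+\sum_aq_a\le(1+\sqrt2)/3<1$.

### 4.3 Selection without a Predictor

Run $N=\lceil(mL^2B/C)^{1/3}\rceil$ iterations with $\sigma=16RL/(\delta N^2)$. In each iteration, set $\lambda_a=2\sigma R(p_a+2L/N)$ and find $y'$ such that
$$\langle g,y'-u\rangle\le-\frac12\sum_a\lambda_a\|g_a\|^2,\qquad g=\nabla f(y').\tag{5}$$
Appendix B.2 finds this point by sampling, and verifies (5) by calling every candidate once. Then set
$$\gamma=\min\Big\{1,\frac1{\alpha\max_a\|g_a\|}\Big\},\qquad\eta=\gamma\alpha g.$$

## 5 Convergence Analysis

The analysis uses the benchmark schedule only through the length of its path.

**Assumption 1 (Convexity and safe candidates).** *$F$ is convex, differentiable, and bounded below. Every $P_a$ is safe, meaning that*
$$F(x+d)\le F(x)+\nabla F(x)^\top d+\tfrac12d^\top P_a^+d\qquad\text{for all }x\text{ and all }d\in\operatorname{range}P_a.$$

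This is the usual step size condition. A plain step then decreases $F$ by at least $c_a\|g_a\|^2/2$, so every sequence of plain steps is a schedule.

**Assumption 2 (Reachable target).** *Some $v$ satisfies $\|v\|_1\le R$ and $f(v)\le F^\star+\delta$.*

**Lemma 1.** *If a schedule of duration at most $T$ reaches gap $\epsilon\Delta$, then Assumption 2 holds with $R=\sqrt{2T\Delta}$ and $\delta=\epsilon\Delta$. Hence $B=2T/\epsilon$.*

*Proof.* Let $v_a$ be the sum of the steps of type $a$. By Cauchy–Schwarz and (2),
$$\|v\|_1^2\le\Big(\sum_t\|d^t\|\Big)^2\le\sum_tc_{a_t}\cdot\sum_t\frac{\|d^t\|^2}{c_{a_t}}\le2T\Delta.\qquad\square$$

**Theorem 1 (TTA with a predictor).** *Under Assumptions 1–2, the variant of Section 4.2 satisfies $\mathbb EF(\widehat x)-F^\star\le2\delta$. Its expected time is at most*
$$17\sqrt{BCL}+15\nu^2CL.$$

**Theorem 2 (TTA without a predictor).** *Under Assumptions 1–2, the variant of Section 4.3 satisfies $F(\widehat x)-F^\star\le2\delta$ almost surely. Its expected time is*
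$$O\Big(\big[\sqrt{BCL}+(mL^2BC^2)^{1/3}+C\big]\ln(2m+B/c_{\min})\Big).$$

With $B=2T/\epsilon$, these are the bounds in the abstract. The prediction error $\nu$ affects only the additive term of Theorem 1. Appendix C proves three consequences. In them, $\nu$ is constant, and $\tilde O$ hides logarithms of the parameters and of the inverse failure probability.

**Corollary 1 (Linear convergence).** *Suppose that from every point some schedule of duration at most $T$ halves the gap, where $T\ge C$. Restarted Root-TTA reaches gap $\epsilon\Delta$ in $O(\log(1/\epsilon))$ stages. Each stage takes expected time $\tilde O(\sqrt{TC})$ with a predictor, and $\tilde O(\sqrt{TC}+(mTC^2)^{1/3})$ without one.*

For node level selection, node $i$ has matrices $P_{i,a}$ and round times $T_{i,a}$, for $a\in\{\mathrm{FO},\mathrm{SO}\}$. We take tracking to be exact, and include network-wide averaging in the round times. A joint choice $(a_i)$ performs the plain step for $\frac1n\sum_iP_{i,a_i}$ in time $\max_iT_{i,a_i}$. There are $2^n$ joint choices.

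**Corollary 2 (Node level FO/SO selection).** *Suppose that Assumption 1 holds for all joint choices, and that some sequence of them reaches gap $\epsilon\Delta$ in time $T$. Let $t_{\max}$ be the largest $T_{i,a}$ not exceeding $T$. Without a predictor, Root-TTA reaches gap $2\epsilon\Delta$ in expected time $\tilde O(\sqrt{Tt_{\max}/\epsilon})$, independently of $n$.*

**Corollary 3 (Accelerated greedy coordinate descent).** *Let $F$ be $\ell$-smooth in each of $m$ coordinate blocks and $\mu_1$-strongly convex in the block $\ell_1$ norm. Restarted Root-TTA reaches gap $\epsilon\Delta$ with*
$$\tilde O\big((\sqrt{m\ell/\mu_1}+m)\log(1/\epsilon)\big)$$
*greedy queries and single-block gradient evaluations.*

Since $\mu_1\ge\mu_2/m$, this is never worse than accelerated random selection, up to logarithms. When $\ell/\mu_1$ and $\ell/\mu_2$ are both of order $m^2$, the greedy and accelerated random bounds are of order $m^2$, while ours is $m^{3/2}$.

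## 6 Lower Bounds

A *span method* places every query and its output in $x^0$ plus the span of the directions returned so far. It may be randomized and may use arbitrary memory and step sizes. Both variants of Root-TTA are span methods.

**Theorem 3 (Optimality).** *Fix $m\ge2$, any costs $c_a$, a duration $T$, and $\epsilon\in(0,1)$, with $T\ge C$. Let*
$$D=\Big\lceil3\log_2\frac{T}{\epsilon c_{\min}}\Big\rceil,\qquad K=\frac{T}{10^8D^4\epsilon},$$
*and assume $\min\{T/C,1/\epsilon\}\ge10^8D^4$. In each case below there is a distribution over instances satisfying Assumption 1 with two properties. Every instance has a sequence of plain steps of duration at most $T$ that ends at an exact minimizer. Every span method of the st kind has gap at least $10\epsilon\Delta$ with probability at least $1/2$.*

*(a) Methods that run for time at most $\sqrt{KC}/8$, even if the predictor returns all scores exactly.*

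*(b) For unit costs, methods without a predictor that run for time at most $mK^{1/3}/64$.*

By Markov's inequality, a method with expected gap at most $2\epsilon\Delta$ needs at least a quarter of these times in expectation. Theorems 1 and 2 are therefore optimal up to logarithmic factors in the respective settings.

Part (a) shows that no span method is constant-competitive at high accuracy, even with two candidates and perfect one-step predictions. A schedule can finish in time polylogarithmic in $1/\epsilon$ while every span method needs $\tilde\Omega(\epsilon^{-1/2})$. Corollary 1 avoids this obstruction because it asks for a good schedule from every point.

Part (b) determines the worst-case value of prediction. For unit costs, prediction saves a factor $1+(m^3\epsilon/T)^{1/6}$, up to logarithms. It therefore saves at most logarithmic factors when $m=2$, and can save nearly $m^{1/3}$ when $m$ is large.

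## 7 Conclusions

With one-step predictions, the optimal online TTA is essentially the geometric mean of $T/\epsilon$ and the time needed to try every direction. Without predictions, a cube-root search term appears. The results concern convex objectives, fixed candidate matrices, and exact gradients. The lower bounds concern span methods and use block projections as candidates. We have not evaluated the method experimentally. The optimal search term for unequal costs remains open.

## A Proof of Theorem 1

The proof separates two kinds of iterations. Undamped iterations increase $A$, while damped iterations decrease a Lyapunov function by a fixed amount in expectation.

### A.1 Local Bound for the Mirror Map

At a point of norm $r$, the Hessian of $\cosh\|\cdot\|$ has eigenvalues $\cosh r$ and $(\sinh r)/r\le\cosh r$. Also $\cosh(r+s)\le e^s\cosh r$ for $s\ge0$. If $\|\eta_a\|\le1$, the Taylor remainder in block $a$ is therefore at most
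$$\|\eta_a\|^2\cosh\|\theta_a\|\int_0^1(1-s)e^s\,ds\le\|\eta_a\|^2\cosh\|\theta_a\|.$$
Summing over blocks and using $\ln(1+t)\le t$ gives
$$\Psi(\theta-\eta)\le\Psi(\theta)-\langle z,\eta\rangle+R\sum_ap_a\|\eta_a\|^2.\tag{6}$$

### A.2 Lyapunov Recursion

For $v$ from Assumption 2, define
$$V=A\big(f(y)-f(v)\big)+\Psi(\theta)-\langle\theta,v\rangle+R\ln2.$$
Since $\Psi(\theta)+R\ln2\ge R\max_a\|\theta_a\|\ge\langle\theta,v\rangle$, we have
$$V_0=RL,\qquad V\ge A\big(f(y)-f(v)\big).\tag{7}$$

**Lemma 2.** *Fix the current state, $\gamma$, and a point $w$ with $g=\nabla f(w)$. If $\mathbb E\eta=\gamma\alpha g$ and $\|\eta_a\|\le1$ for all $a$, then the updated value $V^+$ satisfies*
$$\mathbb EV^+-V\le\gamma A'\,\mathbb E\big[f(y')-f(w)-\langle g,u-w\rangle\big]+R\,\mathbb E\sum_ap_a\|\eta_a\|^2.$$

*Proof.* By convexity, the first term of $V$ increases by at most $\gamma[A'f(y')-Af(y)-\alpha f(v)]$. Convexity and $Ay=A'u-\alpha z$ also give
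$$Af(y)+\alpha f(v)\ge A'f(w)+A'\langle g,u-w\rangle-\alpha\langle g,z-v\rangle.$$
By (6), the remaining terms of $V$ increase by at most $-\langle\eta,z-v\rangle+R\sum_ap_a\|\eta_a\|^2$. The terms containing $z-v$ cancel in expectation. $\square$

Every iteration with $\gamma=1$ increases $\sqrt A$ by
$$\sqrt{A'}-\sqrt A\ge\frac{\alpha}{2\sqrt{A'}}=\frac{\sqrt\sigma}2.\tag{8}$$

### A.3 Iteration Count and Accuracy

Apply Lemma 2 with $w=u$. The estimator $\eta$ has mean $\gamma\alpha g$. Moreover, $q_a\ge h/\sqrt C$ and (1) give $\|\eta_a\|\le1$. Thus
$$\mathbb EV^+-V\le-\frac{\gamma A'}2\Big(\sum_aq_ac_a\|g_a\|^2+h\sqrt C\|g_{a^*}\|^2\Big)+R\gamma^2\alpha^2\sum_a\frac{p_a}{q_a}\|g_a\|^2.$$
We have $R\alpha^2=A'h^2/2$ and $h^2p_a\le q_a^2c_a$. The first sum therefore absorbs the last one, leaving
$$\mathbb EV^+-V\le-\frac{\gamma A'h\sqrt C\,\widehat G^2}{2\nu^2}\le0.$$

Call an iteration *damped* if $\gamma=h/(\alpha\widehat G\sqrt C)<1$. Then $\gamma\widehat G^2\ge h^2/(\alpha^2C)$, so
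$$\mathbb EV^+-V\le-\frac{Rh}{\nu^2\sqrt C}.$$
By (7) and Assumption 2, we always have $V\ge-A^\star\delta=-RL$. Summing over any finite horizon shows that the expected number of damped iterations is at most $2\nu^2L\sqrt C/h$.

By (8), at most $2\sqrt{A^\star/\sigma}=2\sqrt{2BL}/h$ iterations have $\gamma=1$. Any other iteration is the last one. In particular, the method stops almost surely.

By (4), the conditional expected time of an iteration, including prediction, is at most $(4+\sqrt2)h\sqrt C\le6h\sqrt C$. The total expected time is at most
$$12\sqrt{2BCL}+12\nu^2CL+2c_{\min}\le17\sqrt{BCL}+15\nu^2CL.$$
Finally, $V+RL$ is a nonnegative supermartingale. Fatou's lemma and (7) give $A^\star(\mathbb Ef(y)-f(v))\le RL$ at termination. Hence $\mathbb Ef(y)\le F^\star+2\delta$. $\square$

## B Proof of Theorem 2

### B.1 Accuracy of the Outer Iteration

Apply Lemma 2 with $w=y'$, after $y'$ has been found. Using (5) and $A'\sigma=\alpha^2$, we obtain
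$$V^+-V\le-\gamma\alpha^2R\,\frac{2L}N\sum_a\|g_a\|^2\le0.$$
If $\gamma<1$, then $\gamma\alpha^2\max_a\|g_a\|^2>1$, so $V$ decreases by at least $2RL/N$.

If this happens in at least $N/2$ iterations, then $V\le0$ at the end, and (7) gives $f(y)\le f(v)$. Otherwise, (8) gives $A\ge\sigma N^2/16=RL/\delta$, and (7) gives $f(y)\le f(v)+\delta$.

### B.2 The Inner Solver

We use nonuniform accelerated coordinate descent (Allen-Zhu et al., 2016; Nesterov & Stich, 2017), and include its short analysis. Define
$$H(w)=f\big(u+(\sqrt{\lambda_a}\,w_a)_a\big)+\tfrac12\|w\|^2.$$
For $y'=u+(\sqrt{\lambda_a}w_a)_a$, condition (5) is equivalent to $\|\nabla H(w)\|\le\|w\|$.

The function $H$ is 1-strongly convex, with block smoothness constants $\kappa_a=1+\lambda_a/c_a$. Let $w^\star$ be its minimizer and $S=\sum_a\sqrt{\kappa_a}$. Writing a displacement as a convex combination of single-block displacements, with weights proportional to $\kappa_a$, shows that $H$ is smooth with constant $\sum_a\kappa_a\le S^2$.

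Set $\rho=1/S$ and $\pi_a=\rho\sqrt{\kappa_a}$. Starting from $\bar y=\bar z=0$, repeatedly sample $a\sim\pi$ and set
$$w=\frac{\bar y+\rho\bar z}{1+\rho},\qquad\bar y^+=w-\frac{\nabla_aH(w)}{\kappa_a},\qquad\bar z^+=\tilde z-\frac{\rho}{\pi_a}\nabla_aH(w),$$
where $\tilde z=(1-\rho)\bar z+\rho w$. Let $W=H(\bar y)-H(w^\star)+\frac12\|\bar z-w^\star\|^2$. Since $\rho^2/\pi_a=\pi_a/\kappa_a$, the squared gradient terms cancel, and
$$\mathbb EW^+\le H(w)-H(w^\star)+\tfrac12\|\tilde z-w^\star\|^2-\rho\langle\nabla H(w),\tilde z-w^\star\rangle.$$
Now $\rho(\tilde z-w^\star)=(1-\rho)(w-\bar y)+\rho(w-w^\star)$. By strong convexity, the last term above is at most
$$(1-\rho)H(\bar y)+\rho H(w^\star)-H(w)-\tfrac\rho2\|w-w^\star\|^2.$$
Convexity of the squared norm then gives $\mathbb EW^+\le(1-\rho)W$.

Initially $W\le(S^2+1)\|w^\star\|^2/2$. After $\lceil S\ln(2(S^2+1)^3)\rceil$ steps, Markov's inequality gives $\|\bar z-w^\star\|\le\|w^\star\|/(S^2+1)$ with probability at least $1/2$. In that event,
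$$\|\nabla H(\bar z)\|\le S^2\|\bar z-w^\star\|\le\|\bar z\|.$$
We test this condition at cost $C$ and start again if it fails. The expected time to obtain (5) is
$$O(\ln2S)\sum_ac_a\sqrt{\kappa_a}\le O(\ln2S)\Big(C+\sqrt{C\textstyle\sum_a\lambda_a}\Big).$$

### B.3 Total Time

In every outer iteration, $\sum_a\lambda_a=32LB(1+2mL/N)/N^2$. Hence $\ln2S=O(\ln(2m+B/c_{\min}))$. Apart from this factor, the total expected time is of order
$$NC+\sqrt{BCL}+\sqrt{mL^2BC/N}.$$
The choice of $N$ proves the theorem. $\square$

## C Proofs of the Corollaries

**Corollary 1.** Suppose that the current gap is at most $\Delta'$. Concatenating three halving schedules gives Assumption 2 with $\delta=\Delta'/8$ and $B=48T$. Theorem 2 then reduces the gap to $\Delta'/4$.

For Theorem 1, stop a run at four times its expected-time bound. By Markov's inequality, it finishes with gap at most $\Delta'/2$ with probability at least $1/4$. Repeat $O(\log(J/p))$ times and keep the best point. All $J=\lceil\log_2(1/\epsilon)\rceil$ stages then succeed with probability at least $1-p$. $\square$

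**Corollary 2.** Let $t_{\min}=\max_i\min_aT_{i,a}$ be the shortest round time. For each deadline $t_j=2^{-j}t_{\max}\ge t_{\min}$, with $j\ge0$, define
$$Q_j=\frac1{2n}\sum_{(i,a):\,T_{i,a}\le t_j}P_{i,a}.$$
A call to $Q_j$ takes two rounds, so we assign it cost $2t_j$. These candidates have $C\le4t_{\max}$ and $m\le1+\log_2(T/t_{\min})$.

Safety is preserved when a matrix decreases in the semidefinite order. It is also preserved by averaging two matrices $P,P'$, as follows by applying convexity to $d=(Pw+P'w)/2$. Each $Q_j$ lies below the average of the all-FO and all-SO matrices, so it is safe.

Consider a benchmark round with matrix $P$, time $t$, step $d$, and decrease $e$. Choose the smallest deadline $t_j\ge t$. Then $t_j\le2t$ and $P\preceq2Q_j$, so
$$2t_j\,d^\top Q_j^+d\le8t\,d^\top P^+d\le16te.$$
The argument of Lemma 1 gives $R^2=16T\Delta$. Apply Theorem 2 with $B=16T/\epsilon\ge C$. $\square$

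**Corollary 3.** Use unit costs and the block projections divided by $\ell$. At gap at most $\Delta'$, strong convexity gives Assumption 2 with $R^2=2\ell\Delta'/\mu_1$. Take $\delta=\Delta'/8$ and restart as in Corollary 1. $\square$

## D Proof of Theorem 3

The hard function contains chains whose coordinates an online method must expose one at a time. It also contains a tunnel that moves all chain coordinates together. The tunnel opens only after the choices of direction have spelled a secret word.

### D.1 Construction

The matrices $P_a$ are projections onto disjoint coordinate blocks, with block 1 the cheapest, and $x^0=0$. Block 1 contains $\xi\in\mathbb R^D$. Block 2 contains a clock coordinate $\tau$. Blocks $2,\dots,m$ contain chain coordinates $\zeta_{ij}$, where $i$ labels a chain and $1\le j\le k$. Their placement is specified in D.4.

Fix integers $k\ge1$ and $1\le r\le12k^2$. Give the chains weights $G_i>0$ with
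$$\Gamma:=\sum_iG_i^2=\frac{r}{2304Dk^3}.$$
Set $U_i=12kG_i$, $\omega_i=U_i/r$, and $M=1/(4D)$. Then
$$\sum_{i,j}\omega_iU_i=\frac1{16D},\qquad4k\Gamma\le\frac1{48D}.\tag{9}$$

For $1\le t\le D+1$, let $\beta_t=3(D+2-t)$ and $\tau_t=\beta_1+\dots+\beta_t$, with $\tau_0=0$. Define affine functions $l_t$ of slope $-\beta_t$ by requiring that $l_{D+1}(\tau_{D+1})=0$ and that $l_t=l_{t+1}$ at $(\tau_t+\tau_{t+1})/2$. Consecutive slopes differ by 3, and consecutive $\tau_t$ differ by at least 3. Hence
$$l_t(\tau_t)\ge l_{t'}(\tau_t)+\tfrac92\qquad(t'\ne t).\tag{10}$$

Draw $s\in\{0,1\}^D$ uniformly and put $\bar s_t=2s_t-1$. Define the convex functions
$$
\begin{aligned}
\mathrm{code}&=\max_{t\le D}\big(l_t(\tau)-\xi_t\big),\\
\mathrm{chain}&=\sum_iG_i\max_j\big(2(2k-j)G_i-\zeta_{ij}\big)_+,\\
\mathrm{guard}&=(l_{D+1}(\tau))_++M\sum_t\big(|\xi_t-\tfrac12|-\tfrac12\big)_++\sum_{i,j}\omega_i(-\zeta_{ij})_+,\\
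\mathrm{tunnel}&=(l_{D+1}(\tau))_++M\sum_t\big(\bar s_t(\xi_t-\tfrac12)-\tfrac12+M\big)+\sum_{i,j}\omega_i(U_i-\zeta_{ij})_+.
\end{aligned}
$$
Let $\varphi_0$ be the maximum of the first three functions, and $\varphi$ the maximum of all four. Their Euclidean Moreau envelopes are $F_0$ and
$$F(x)=\min_y\Big\{\varphi(y)+\tfrac12|x-y|^2\Big\}.$$
The function $F$ is convex and 1-smooth, so all candidates are safe. Its gradient is $x-y$, where the proximal point $y$ is characterized by $x-y\in\partial\varphi(y)$. Also $0\le F_0\le F\le\varphi$.

The quantity $\bar s_t(\xi_t-\frac12)-(|\xi_t-\frac12|-\frac12)_+$ is at most $\frac12$. It is at most $0$ if $\mathbf 1[\xi_t>\frac12]\ne s_t$. With (9), this gives
$$\mathrm{tunnel}-\mathrm{guard}\le\begin{cases}1/(8D),&\text{always},\\0,&\text{if }(\mathbf 1[\xi_t>\tfrac12])_t\ne s.\end{cases}\tag{11}$$
The function $\max_tl_t$ is $\beta_1$-Lipschitz and vanishes at $\tau_{D+1}$. Thus $F(0)\le\beta_1\tau_{D+1}+1\le55D^3$, and we take $\Delta=55D^3$.

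### D.2 The Hindsight Schedule

**Writing the word.** For $t=1,\dots,D$, take a plain step in block 1 if $s_t=1$, and then take one in block 2.

To verify the trajectory, consider any $x=(\tau_{t-1},\xi,0)$ with $\xi\in\{0,1\}^D$, and put $y=(\tau_t,\xi+e_t,0)$. At $y$, code piece $t$ is at least $l_t(\tau_t)-2$. By (10), the other code pieces are at most $l_t(\tau_t)-9/2$. By (9) and (11), the other three functions are at most $l_{D+1}(\tau_t)+1\le l_t(\tau_t)-7/2$. So piece $t$ is active and $y$ is the proximal point. A step in block 1 adds $e_t$ to $\xi$, and a step in block 2 advances the clock to $\tau_t$. This phase ends at $(\tau_D,s,0)$.

**Following the tunnel.** Make $r$ passes. Each pass takes one plain step in block 2, followed by one in every other block containing a chain coordinate. We claim that throughout this phase the proximal point is
$$y=\Big(\tau_{D+1},\ s-M\bar s,\ \big(\min\{\zeta_{ij}+\omega_i,U_i\}\big)_{ij}\Big).\tag{12}$$
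Inductively, during pass $p$ the clock is $\tau_D$ or $\tau_{D+1}$, and each $\zeta_{ij}$ is $(p-1)\omega_i$ or $p\omega_i$. Then $x-y$ is a subgradient of the tunnel at $y$. It remains to check that the tunnel is active there.

At $y$, the code is negative by (10), and the guard is zero. The tunnel equals $\sum_{i,j}\omega_i(U_i-y_{ij})\ge0$. If $p\ge r/3$, then $y_{ij}\ge4kG_i$ and the chain function is zero. If $p<r/3$, then $y_{ij}\le2U_i/3$, so (9) gives
$$\mathrm{tunnel}\ge\frac1{48D}\ge4k\Gamma\ge\mathrm{chain}.$$
This proves (12), also at the end of the last pass, where $\zeta_{ij}=U_i$. One final step in block 1 reaches a point with $\varphi=0$, which minimizes $F$.

### D.3 Information Available to an Online Method

Run the method on $F_0$, which does not depend on $s$. By (11), $F$ and $F_0$ have the same value and gradient at a query unless the proximal point for $F_0$ spells $s$. The runs on the two functions therefore agree over $Q$ queries, counting predictions, with probability at least $1-Q2^{-D}$. Both time limits give $Q\le(T/(\epsilon c_{\min}))^2$, so this probability is at least $3/4$. Since $F\ge F_0$ and $F^\star=0$, it suffices to analyze $F_0$.

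Suppose that $x_{ij}=0$ for all $j\ge j_0$ in chain $i$. For these indices, the proximal point of $\varphi_0$ satisfies
$$y_{ij}=G_i\mu_{ij}+\omega_i\mu'_{ij},\qquad\mu_{ij},\mu'_{ij}\in[0,1].$$
Here $\mu_{ij}>0$ requires $j$ to attain the maximum in chain $i$, and $\mu'_{ij}>0$ requires $y_{ij}\le0$. The second requirement forces $\mu'_{ij}=0$, so $0\le y_{ij}\le G_i$.

The chain offsets differ by $2G_i$, so no $j>j_0$ attains the maximum. Thus the gradient vanishes on those coordinates. A call exposes at most one new coordinate per chain, and only in the called block. If the last coordinate of chain $i$ is unexposed, then $y_{ik}\le G_i$. Consequently
$$F_0(\widehat x)\ge k\sum_{i\text{ unfinished}}G_i^2.\tag{13}$$
If the unfinished chains have total weight at least $\Gamma/2$, the gap is at least $r/(4608Dk^2)$. This exceeds $10\epsilon\Delta$ whenever
$$r/k^2\ge10^7D^4\epsilon.\tag{14}$$

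### D.4 Choice of Parameters

The assumptions of the theorem give $K\ge T$.

**Part (a).** Put one chain in each block $a\ge2$, with $G_a^2$ proportional to $c_a$. Take
$$r=\lfloor T/(2C)\rfloor,\qquad k=\lfloor\sqrt{K/C}\rfloor.$$
Then $1\le r\le2k^2$ and $r/k^2\ge T/(4K)$, so (14) holds. The schedule takes time at most $(D+r+1)C\le T$.

Finishing chain $a$ costs at least $kc_a$, and predictions do not enlarge the span. The time limit satisfies
$$\sqrt{KC}/8\le kC/4\le\frac k2\sum_{a\ge2}c_a.$$
At least half of the total chain weight is therefore unfinished. By (13), the claimed gap occurs with probability at least $3/4$.

**Part (b).** If $K^{1/3}>m$, part (a) already implies the claim. Otherwise use one chain, with
$$k=\lfloor K^{1/3}\rfloor,\qquad r=\lfloor T/(4k)\rfloor.$$
Then $1\le r\le2k^2$ and $r/k^2\ge T/(8K)$, so (14) holds. Give every block $a\ge2$ a set of $k$ slots. Place chain coordinate $j$ in slot $j$ of an independent, uniformly random block $b_j\in\{2,\dots,m\}$. The function does not depend on unused slots. The schedule takes at most $2D+r(k+1)+1\le T$ steps.

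Let stage $j$ begin when stage $j-1$ ends, and end at the next call to block $b_j$. Let $X_j$ be its number of calls. If the method stops early, extend it by cycling through the blocks. During stage $j$, queries vanish on chain coordinates $j,\dots,k$ and on all unused slots. Replies from blocks other than $b_j$ thus reveal nothing about $b_j,\dots,b_k$, beyond excluding the called block as the value of $b_j$. Hence
$$\Pr\big[X_j\le(m-1)/8\big]\le1/8.$$
Finishing within $(m-1)k/16$ calls requires this event in at least half of the stages. By Markov's inequality, that has probability at most $1/4$.

Since $(m-1)k/16\ge mK^{1/3}/64$, the chain is unfinished and the two runs agree with probability at least $1/2$. Equations (13) and (14) complete the proof. $\square$
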